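\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sto}{R^{\mathrm{sto}}_T}

\title{Nearly Optimal Regret for Adversarial Kernelized Bandits\\ beyond the Information Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
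\maketitle

\begin{abstract}
We consider kernelized bandits in which an adversary picks each reward function from the unit ball of a reproducing kernel Hilbert space and rewards are observed exactly. The best known regret is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. This is the minimax rate of the noisy stochastic problem. We show that the adversarial problem can be polynomially easier. For all isotropic kernels on $[0,1]^d$ with a nonincreasing spectral density, we determine the minimax regret up to an additive $\sqrt T$ and polylogarithmic factors that do not depend on the kernel. For the squared exponential kernel with lengthscale $\ell\in[T^{-1/d},1]$ it is $\tilde\Theta(\sqrt T+\ell^{-d})$, whereas the information gain bound is $\tilde\Omega(\sqrt{T\ell^{-d}})$. For an arbitrary kernel on a finite domain, we characterize the regret, once it is small enough per round, by an optimal design problem with a spectral norm budget. The upper bounds hold with high probability against adaptive adversaries.
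\end{abstract}

\section{Introduction}

In a kernelized bandit (KB) problem, a learner repeatedly queries reward functions that belong to a known reproducing kernel Hilbert space (RKHS). The stochastic setting has one fixed function and independent observation noise. Its minimax regret is $\tilde\Theta(\sqrt{T\gamma_T})$ for essentially every kernel \cite{valko,camilleri,ma}, where $\gamma_T$ is the maximum information gain (MIG). The adversarial setting has exact observations and a function that may change in every round. Iwazaki \cite{iwazaki} and Zhang et al.\ \cite{zhang} proved that regret $\tilde O(\sqrt{T\gamma_T})$ is attainable there as well. Iwazaki also gave nearly matching lower bounds for the squared exponential (SE) and Mat\'ern kernels with constant lengthscale, and left general kernels open.

Is the MIG the right complexity measure for the adversarial problem? The lower bound in \cite{iwazaki} gives a reason for doubt. Its adversary creates noise by adding a random multiple of $k(0,\cdot)$, and pays for it from the same norm budget as the signal. When the domain is many lengthscales wide, that budget cannot make every point noisy. We show how a learner can exploit this limitation and how much it can gain.

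\paragraph{Contributions.}
\begin{itemize}
\item In Sec.~\ref{sec:alg}, we introduce \textbf{forecast-guided Exp3}. For every kernel, its regret is $\tilde O(\sqrt{T\Gamma_T^*})$ plus a lower-order term, where $\Gamma_T^*$ is the value of a design problem with a spectral norm budget. A second bound is stated through the extreme eigenvalues of kernel matrices and is never worse than the MIG bound, up to logarithms.
\item In Sec.~\ref{sec:iso}, we give a sharper bound for \textbf{all isotropic kernels} with a nonincreasing spectral density. For the SE and Mat\'ern kernels, its leading term does not depend on the lengthscale.
\item In Sec.~\ref{sec:lower}, we prove \textbf{matching lower bounds}. For isotropic kernels they match at every horizon. The adversary then turns out to be as strong as white noise whose variance is the spectral mass of the kernel at frequencies below one.
\end{itemize}
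Tab.~\ref{tab:summary} lists the rates. For example, the SE kernel with $\ell^{-d}=\sqrt T$ has minimax regret $\tilde\Theta(T^{1/2})$, while $\sqrt{T\gamma_T}=\tilde\Omega(T^{3/4})$.

\begin{table}[t]
\centering\small
\caption{Regret bounds up to polylogarithmic factors, with $T^{-1/d}\le\ell\le1$ in the last two columns. The constant $V$ does not depend on $T$. The general lower bound holds up to an additive $\sqrt T$.}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
& General kernel & SE & $\nu$-Mat\'ern\\ \midrule
Upper bound \cite{iwazaki,zhang} & $\sqrt{T\gamma_T}$ & at least $\sqrt{T\ell^{-d}}$ & at least $\ell^{-\frac{\nu d}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}$\\
Lower bound \cite{iwazaki} & none & $\sqrt T$ for $\ell=\Theta(1)$ & $T^{\frac{\nu+d}{2\nu+d}}$ for $\ell=\Theta(1)$\\ \midrule
Upper bound (this paper) & $\sqrt{T\Gamma^*_T}+V^3\Gamma_T^*$ & $\sqrt T+\ell^{-d}$ & $T^{\frac{\nu+d}{2\nu+d}}+\ell^{-d}+\ell^{-\nu}T^{1-\frac\nu d}$\\
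Lower bound (this paper) & $\sqrt{T\Gamma^*_T}$ & same & same\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

The MIG entered the analysis of stochastic KB with \cite{srinivas}. Lower bounds for the SE and Mat\'ern kernels appear in \cite{scarlett}, and Ma and Scarlett \cite{ma} proved $\tilde\Omega(\sqrt{T\gamma_T})$ for general kernels under observation noise. Noise-free and low-noise versions with a fixed function are studied in \cite{bull,iwazakitakeno}. The first algorithms for adversarial KB are those of \cite{chatterji,takemori}.

The closest precedent for our upper bounds is due to Bubeck, Cohen and Li \cite{bubeck}. They obtain regret $\tilde O(\sqrt T+N)$ for $N$-armed bandits whose reward vectors lie in the Euclidean unit ball, which is the case of the identity kernel. Their log-barrier has one term per arm, so the bound is vacuous when $N\ge T$. Small differences between rewards are not enough for such a gain \cite{gerchinovitz,eldowa}, because the adversary can add a common random offset. The information ratio and the decision-estimation coefficient \cite{lattimoregyorgy,foster} apply to general adversarial problems, but to our knowledge they have not been used to obtain the rates proved here.

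Our proofs use several existing ideas. The forecast step is a form of defensive forecasting \cite{vovk,fosterhart}, computed by online gradient descent as for expected variational inequalities \cite{evi}. The weights are those of sleeping experts with individual learning rates \cite{blum}. The exploration designs are regularized D-optimal designs \cite{kiefer,camilleri}, reweighted by predicted gaps in the spirit of \cite{zhu}, and their potential resembles the barriers of \cite{vaidya,leesidford}. The program defining $\Gamma_T^*$ is a spectral norm analogue of the allocation program in \cite{endofoptimism}. Local polynomials were used for smooth bandits in \cite{liu}. The lower bounds extend the parameter noise construction of \cite{shamir,iwazaki} and the bump construction of \cite{scarlett}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem setting.}
There are $T\ge4$ rounds. In round $t$, the environment picks $f_t:\X\to\R$, and the learner picks $x_t\in\X$ and observes $f_t(x_t)$. The environment may use the whole past, but not the learner's randomness in the current round. The regret is
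\[
R_T=\sup_{x\in\X}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).
\]
We write $R_T^*(\X)$ for the minimax value of the pseudo-regret $\sup_x\E\sum_t(f_t(x)-f_t(x_t))$. Our upper bounds concern $R_T$, and our lower bounds concern $R^*_T(\X)$.

\begin{assumption}\label{as:main}
The kernel $k$ is known and $0<k(x,x)\le1$ on $\X$. Every $f_t$ lies in the unit ball $\F$ of its RKHS.
\end{assumption}
This assumption is in force throughout. A norm bound $B$ multiplies all regrets by $B$. For $\mu\in\F$, let $\Delta_\mu(x)=\max\mu-\mu(x)\in[0,2]$.

\paragraph{Feature representation.}
When $N=|\X|$ is finite, fix $\psi:\X\to\R^N$ with $k(x,y)=\psi(x)^\top\psi(y)$, so that $\F=\{\psi(\cdot)^\top\theta:\|\theta\|\le1\}$. For $w:\X\to[0,\infty)$, write $w(S)=\sum_{y\in S}w(y)$, $|w|=w(\X)$, $\ip wf=\sum_yw(y)f(y)$ and $\Sigma(w)=\sum_yw(y)\psi(y)\psi(y)^\top$. The spectral norm satisfies
\[
\|\Sigma(w)\|=\max_{f\in\F}\ip w{f^2}\le|w|.
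\]
Unit observation noise contributes variance $|w|$ to a design $w$. An adversary can contribute only $\|\Sigma(w)\|$. We denote the largest ratio by
\[
V=\max_{w\ne0}|w|/\|\Sigma(w)\|.
\]
If $\X$ is covered by $n$ sets within each of which $k\ge1/2$, then $V\le2n$, because one of the sets has mass at least $|w|/n$.

\paragraph{Complexity measures.}
Let $K_S$ be the kernel matrix of a set or sequence $S$. The MIG is $\gamma_T=\max_{S\in\X^T}\frac12\log\det(I+K_S)$. We say that $w$ \emph{covers} $x$ at accuracy $\eps$ if $\psi(x)^\top(\eps^2I+\Sigma(w))^{-1}\psi(x)\le1$. Define
\begin{align}
\Lambda(\eps)&=\sup_{\mu\in\F}\ \min_{w\ge0}\Big\{\big\|\Sigma\big((1+\Delta_\mu/\eps)w\big)\big\|:\ w\text{ covers }\{\Delta_\mu\le\eps\}\text{ at accuracy }\eps\Big\},\label{eq:program}\\
\Gamma_T^*&=\inf\big\{G\ge1:\ \Lambda\big(\sqrt{G/T}\big)\le G\big\}.\notag
\end{align}
The inner problem is a semidefinite program. We also use two more explicit quantities, with maxima over nonempty $S\subseteq\X$:
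\[
\Gamma_T=\max_S\min\{\lambda_{\max}(K_S),\,T\lambda_{\min}(K_S)\},\qquad
\Xi_T=\max_S\min\big\{|S|,\,T\lambda_{\min}(K_S)^{1/2}\big\}.
\]
Lemma~\ref{lem:compare} shows that
\begin{equation}\label{eq:compare}
\Gamma_T^*\le\max\{1,8\gamma_T\},\qquad \Gamma_T\le8\gamma_T,\qquad \Xi_T\le\min\big\{\sqrt{8T\gamma_T},\ 1+8\gamma_{T^2}\big\}.
\end{equation}
For the identity kernel on $N\le T$ points, $\Gamma_T=1$ and $\Xi_T=N$, whereas $\gamma_T=\Omega(N)$.

\section{Forecast-guided exponential-weight algorithm}
\label{sec:alg}

In this section $\X$ is finite. Kernelized Exp3 \cite{iwazaki} explores from a fixed distribution with probability about $\sqrt{\gamma_T/T}$, which alone can cost $\sqrt{T\gamma_T}$. Alg.~\ref{alg:main} instead draws a forecast $\mu_t$ of $f_t$ and moves exploration away from points whose forecast gaps have accumulated. The forecast need not be accurate. It only has to pass one linear test in each round, and randomization guarantees this against every $f_t$.

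\paragraph{Exploration distribution.}
For a feature map $\phi$ and $s:\X\to[0,\infty)$, put $\omega=e^{-s}$ and
\[
\Psi_\phi(s)=\max_{w\ge0}\big\{\log\det M-|w|\big\},\qquad M=I+\sum_yw(y)\omega(y)^2\phi(y)\phi(y)^\top .
\]
We call a fixed maximizer $w$ the \emph{design of $\phi$ at $s$}, and set $\Pi(x,y)=\omega(x)\omega(y)\phi(x)^\top M^{-1}\phi(y)$. Note that $\Psi_\phi\ge0$.

\begin{lemma}[Discounted designs]\label{lem:design}
Suppose that $\|\phi(x)\|\le\Phi$ on $\X$, and let $w$ be the design of $\phi$ at $s$.
\begin{enumerate}
\item[(a)] $|\Pi(x,y)|\le1$ and $\sum_yw(y)\Pi(x,y)^2\le1$. If $w(y)>0$, then $\Pi(y,y)=1$ and $s(y)\le\log\Phi$.
\item[(b)] If $f=\phi^\top\theta$, then $|\omega(x)f(x)-\sum_y\Pi(x,y)w(y)\omega(y)f(y)|\le\|\theta\|$ for all $x$.
\item[(c)] $\Psi_\phi(s)\le|w|\log(1+\Phi^2|w|)$.
\item[(d)] If $s=s_0+\lambda s_1$ with $s_0,s_1\ge0$ and $\lambda\ge1$, then $2\ip w{s_1}\le\Psi_\phi(s_0)-\Psi_\phi(s_0+s_1)$.
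\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:design}. Part (d) is what makes the cost of exploration telescope.

\paragraph{Estimator.}
We will use three estimators, so we isolate the properties they share. Fix $\eps\in[T^{-1/2},1]$, $\eta\in(0,\eps]$ and $A\ge1$. A \emph{request} consists of
\begin{itemize}
\item a forecast $\mu\in\F$, a threshold $u\in[\eps,4]$ and a rate $\zeta\in(0,\eta]$;
\item a function $s\ge\Delta_\mu/u$;
\item a measure $q$ with $|q|\le1$, supported on $\{\Delta_\mu\le u,\ s\le2\}$.
\end{itemize}
A \emph{rule} has fixed feature maps $\phi_j$ and weights $\beta_j\ge0$. It answers each request with a measure $\pi$ on $\X$ and numbers $g(x,y,r)$, for $x$ in the support of $q$, $y\in\X$ and $|r|\le1$. Here $g(x,y,r)$ is the contribution of a reward $r$ observed at $y$ to the estimate at $x$.

\begin{definition}\label{def:rule}
Let $w_j$ be the design of $\phi_j$ at $s$, and let $\bar g(x)=\sum_yg(x,y,f(y))$. A rule is \emph{$(\eps,\eta,A)$-admissible} if the following hold for all requests and all $f\in\F$, with $0/0=0$:
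\begin{enumerate}
\item[(R1)] $\bar g\ge f-A\eps$ on the support of $q$, and $\ip q{\bar g-f}\le A\eps$;
\item[(R2)] $\zeta|g(x,y,r)|\le A\pi(y)$;
\item[(R3)] $\zeta\sum_{x,y}q(x)g(x,y,f(y))^2/\pi(y)\le A(\eps+u|q|)$;
\item[(R4)] $|\pi|\le A$ and $\ip\pi{\Delta_\mu}\le A(\eps+u|q|)+\zeta\sum_j\beta_j\ip{w_j}{\Delta_\mu}$;
\item[(R5)] $\eta\sum_j\beta_j\Psi_{\phi_j}(0)\le A$.
\end{enumerate}
\end{definition}

Given such a rule and $\delta\in(0,1)$, set
\[
H=\lceil\log_2T\rceil+2,\quad L=\log\frac{2NH}\delta,\quad\alpha=\frac1{8AH^2},\quad\eta_l=\frac{2^{-l}\eta\alpha}{40A},\quad\rho=\frac{16L}{\eta_0}+16AH^2\eps T.
\]
The \emph{levels} are $l=0,\dots,H-1$. The \emph{thresholds} are the numbers $2^i\eps$ with $0\le i\le\lceil\log_2(2/\eps)\rceil$, and there are at most $H$ of them.

In round $t$, Alg.~\ref{alg:main} holds cumulative forecast gaps $D_{t-1}$, levels $l_t$ and a distribution $Q_t$. Given a forecast $\mu$, the \emph{class} of $x$ is $(l_t(x),u)$, where $u$ is the smallest threshold with $\Delta_\mu(x)\le u$. For every pair $(l,u)$, we submit the request with
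\[
\zeta=2^{-l}\eta,\qquad s=\frac{D_{t-1}}{2^l\rho}+\frac{\Delta_\mu}u,\qquad q=q^{l,u}\coloneqq Q_t\text{ restricted to class }(l,u).
\]
Denote the answer and its designs by $\pi^{l,u}$, $g^{l,u}$ and $w_j^{l,u}$. The distribution $P_\mu$ is $\alpha\sum_{l,u}\pi^{l,u}$, with all remaining mass placed on a maximizer of $\mu$. Its \emph{exploration cost} is
\[
c_\mu=\min\Big\{2,\ \alpha\sum_{l,u}2^{-l}\eta\sum_j\beta_j\ip{w_j^{l,u}}{\Delta_\mu}\Big\}.
\]

\begin{algorithm}[t]
\caption{Forecast-guided Exp3}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Finite domain $\X$, kernel $k$, horizon $T$, confidence $\delta$, an $(\eps,\eta,A)$-admissible rule.
\STATE Set $D_0=0$ and $W(x,l)=1$ for all points $x$ and levels $l$.
\FOR{$t=1,\dots,T$}
\STATE Set $l_t(x)=\min\{l\ge0:D_{t-1}(x)\le2^l\rho\}$ and $Q_t(x)\propto\eta_{l_t(x)}W(x,l_t(x))$.
\STATE Set $\mu^1=0$. For $i<T$, let $\mu^{i+1}$ be the projection onto $\F$ of $\mu^i+\frac1{2\sqrt T}\sum_x(Q_t(x)-P_{\mu^i}(x))k(x,\cdot)$.
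\STATE Draw $\mu_t$ uniformly from $\mu^1,\dots,\mu^T$. Write $\Delta_t,P_t,c_t$ for $\Delta_{\mu_t},P_{\mu_t},c_{\mu_t}$.
\STATE Draw $x_t\sim P_t$ and observe $r_t=f_t(x_t)$.
\STATE For each $x$, with class $(l,u)$ under $\mu_t$, set $\hat f_t(x)=g^{l,u}(x,x_t,r_t)/P_t(x_t)$ and
\[
z_t(x)=\hat f_t(x)+\eta_l\hat f_t(x)^2-r_t+\tfrac12\Delta_t(x)-c_t,\qquad W(x,l)\leftarrow W(x,l)e^{\eta_lz_t(x)}.
\]
\STATE Set $D_t=D_{t-1}+\Delta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regret upper bound.}
The first theorem applies to any admissible rule. The second supplies rules for arbitrary kernels.

\begin{theorem}[Regret of forecast-guided Exp3]\label{thm:master}
With an $(\eps,\eta,A)$-admissible rule, Alg.~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
R_T\le\rho=O\big(A^2H^2(L/\eta+\eps T)\big).
\]
\end{theorem}

\begin{theorem}[Upper bounds for arbitrary kernels]\label{thm:general}
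Let $\X$ be finite. For each of the following bounds, there is a rule with which Alg.~\ref{alg:main} satisfies it with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $R_T=O\big((\sqrt{LT\Gamma_T^*}+LV^3\Gamma_T^*)\log^4T\big)$;
\item[(b)] $R_T=O\big((\sqrt{LT(1+\Gamma_T)}+L(1+\Xi_T))\log^4T\big)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
The proofs are in Appendices~\ref{app:master} and~\ref{app:general}. By Eq.~\eqref{eq:compare}, part (b) recovers the bound of \cite{iwazaki,zhang} up to logarithmic factors. For the identity kernel it recovers the rate $\tilde O(\sqrt T+N)$ of \cite{bubeck}.

\paragraph{Proof overview.}
Ordinary Exp3 must sample from its own weights $Q_t$. Line~4 removes this restriction: on average, sampling from $P_t$ costs hardly more under $f_t$ than under $\mu_t$. We may therefore replace each point by a design supported on points with comparable forecast gaps. The variance of the resulting estimator has the form $\ip w{f_t^2}$, so it is governed by a spectral norm. Forced exploration is needed only to keep the estimates bounded, and Lemma~\ref{lem:design}(d) bounds its total cost by the initial potential. Points with large $D_t$ are explored less and receive a smaller learning rate. The term $\Delta_t/2$ in $z_t$ pays for that smaller rate.

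\paragraph{Computational cost.}
Each round solves $\tilde O(T)$ convex design problems of size polynomial in $N$ and $\log T$, which we assume are solved exactly. The parameters can be tuned from upper bounds on the complexity measures.

\section{Forecast-guided algorithm for isotropic kernels}
\label{sec:iso}

\begin{assumption}\label{as:iso}
$\X=[0,1]^d$ and $k(x,y)=\int_{\R^d}e^{\mathrm i\xi^\top(x-y)}\hat k(\|\xi\|)\,d\xi$, where $\hat k\ge0$ is nonincreasing and $k(x,x)=1$.
\end{assumption}
This class contains all scale mixtures of SE kernels, including the Mat\'ern and rational quadratic kernels, at every lengthscale. Define
\[
\sigma_k^2=\int_{\|\xi\|\le1}\hat k(\|\xi\|)\,d\xi,\qquad\tau(r)^2=\int_{\|\xi\|>r}\hat k(\|\xi\|)\,d\xi,
\]
and, with a supremum over real $n$,
\begin{equation}\label{eq:rate}
\fR_T=\sqrt T+\sup_{1\le n\le T}\min\Big\{T\tau(n^{1/d}),\ \sigma_k\sqrt{Tn}+n\tau(n^{1/d})\Big\}.
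\end{equation}
Roughly, $\tau(n^{1/d})$ is the height of a bump that fits in one of $n$ cells. The second entry of the minimum is the cost of finding that bump in noise of variance $\sigma_k^2$.

\begin{theorem}[Upper bound for isotropic kernels]\label{thm:iso}
Under Assumption~\ref{as:iso}, there is a rule with which Alg.~\ref{alg:main}, run on the grid of mesh $T^{-2}$, satisfies
\[
R_T\le C_d\log^{C_d}(T/\delta)\,\fR_T
\]
with probability at least $1-\delta$. The constant $C_d$ depends only on $d$.
\end{theorem}

\paragraph{Proof sketch.}
The full proof is in Appendix~\ref{app:iso}. We estimate rewards by local polynomials on $n$ fine cells. Exploring every fine cell enough to bound the estimates would cost $n$, whereas Eq.~\eqref{eq:rate} allows only $n\tau(n^{1/d})$. We therefore discard large observations in the fine cells. A large value there forces a comparable value on the design of a coarser cell, because the reward function is smooth. A bonus computed from the coarser designs then restores optimism. Each scale has to detect only values up to the approximation error of the preceding scale, and its exploration cost shrinks by that factor.

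\section{Lower bounds}
\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are an absolute constant $c>0$ and a constant $C_d$ depending only on $d$ such that:
\begin{enumerate}
\item[(a)] For every finite $\X$, $R_T^*(\X)+\sqrt T\ge c\sqrt{T\Gamma_T^*/\log T}$.
\item[(b)] For every finite $\X$, $\max_{S\subseteq\X}R_T^*(S)+\sqrt T\ge c\sqrt{T\Gamma_T/(\log T\log(eN))}$.
\item[(c)] Under Assumption~\ref{as:iso}, $R_T^*(\X)+\sqrt T\ge\fR_T/(C_d\log^{C_d}T)$.
\end{enumerate}
Moreover, $R^*_T(\X)\ge c\|k(x,\cdot)-k(y,\cdot)\|_k\sqrt T$ for all $x,y\in\X$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The last statement removes the additive $\sqrt T$ unless the kernel is nearly constant. Up to that term and logarithmic factors, we obtain three characterizations.
\begin{itemize}
\item For every kernel and finite domain, the minimax regret is $\sqrt{T\Gamma_T^*}$ whenever $\sqrt{\Gamma_T^*/T}\le V^{-3}$. By Eq.~\eqref{eq:compare}, it suffices that $T\ge V^6\max\{1,8\gamma_T\}$.
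\item The minimax regret on the hardest subdomain is $\sqrt{T\Gamma_T}$ whenever $\gamma_{T^2}\le\sqrt{T\Gamma_T}$.
\item Under Assumption~\ref{as:iso}, the minimax regret is $\fR_T$ for every $T$. The proof shows that $\fR_T$ is also the minimax regret of the stochastic problem with noise variance of order $\sigma_k^2/\log T$.
\end{itemize}

\begin{corollary}[SE and Mat\'ern kernels]\label{cor:rates}
Fix $d$ and $\nu>0$, and let $\X=[0,1]^d$. Uniformly over lengthscales $\ell\in(0,1]$,
\[
R_T^*(\X)=\begin{cases}
\tilde\Theta\big(\min\{T,\ \sqrt T+\ell^{-d}\}\big)&\text{for the SE kernel},\\[2pt]
\tilde\Theta\big(\min\{T,\ T^{\frac{\nu+d}{2\nu+d}}+\ell^{-d}+\ell^{-\nu}T^{1-\frac\nu d}\}\big)&\text{for the $\nu$-Mat\'ern kernel},
\end{cases}
\]
where $\tilde\Theta$ hides only powers of $\log T$ and constants depending on $d$ and $\nu$.
\end{corollary}
The first term of each sum is the noisy regret on a single cell of side $\ell$. The others are the cost of a noise-free search over the whole domain. For $\ell=\Theta(1)$, the rates agree with \cite{iwazaki}.

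\paragraph{Proof sketch.}
The environment can add Gaussian noise in the RKHS with any covariance of trace $O(1/\log T)$. A learner with small regret must then collect observations that cover all nearly optimal points. This gives a feasible design for each covariance, and the minimax theorem turns these into one design with a small spectral norm. For (b) and (c), rank-one noise and hidden bumps suffice.

\section{Discussions}

\paragraph{Short horizons.}
For isotropic kernels our bounds match at every horizon. For arbitrary kernels they do not: the minimax regret is undetermined when the additive terms in Theorem~\ref{thm:general} dominate. We do not know whether the power $V^3$ is needed.

\paragraph{Exact feedback.}
The improvement relies on exact observations. With additional noise of constant variance, the lower bound of \cite{ma} applies and $\sqrt{T\gamma_T}$ cannot be improved beyond logarithms.

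\paragraph{Logarithms and computation.}
We have not optimized the logarithmic factors, and their exponent in Theorem~\ref{thm:iso} grows with $d$. Our algorithm is also slower than the Nystr\"om method of \cite{iwazaki}. It is open whether the same regret can be attained at that method's cost.

\section{Conclusion}
An adversary confined to an RKHS ball can create only as much noise as its norm budget allows. Its strength is therefore measured by the spectral norm of a design, which can be far smaller than the information gain. This gives the minimax regret for all isotropic kernels with a nonincreasing spectral density, and for arbitrary kernels on finite domains once the regret per round is small.

\appendix

\section{Proof of Lemma~\ref{lem:design}}
\label{app:design}

A maximizer exists because $\log\det M$ grows only logarithmically in $|w|$. Put $v_x=\omega(x)M^{-1/2}\phi(x)$. Then
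\begin{equation}\label{eq:frame}
\Pi(x,y)=v_x^\top v_y,\qquad\sum_yw(y)v_yv_y^\top=I-M^{-1}\preceq I.
\end{equation}

(a) The derivative of the objective in $w(x)$ is $\|v_x\|^2-1$. Hence $\|v_x\|\le1$, with equality when $w(x)>0$. The claims follow from Eq.~\eqref{eq:frame} and $\|v_y\|\le\omega(y)\Phi$.

(b) The difference equals $\omega(x)\phi(x)^\top M^{-1}\theta=v_x^\top M^{-1/2}\theta$, and $M\succeq I$.

(c) Let $1+\lambda_i$ be the eigenvalues of $M$. Taking traces in Eq.~\eqref{eq:frame} gives $|w|=\sum_i\lambda_i/(1+\lambda_i)$. Now use $\log(1+\lambda)-\frac\lambda{1+\lambda}\le\frac\lambda{1+\lambda}\log(1+\lambda)$ and $\lambda_i\le\Phi^2|w|$.

(d) For fixed $w$, the Cauchy--Binet formula writes $\det M$ as $\sum_{S\subseteq\X}a_S\exp(-2\sum_{y\in S}s(y))$ with $a_S\ge0$. Thus $\log\det M$ is convex in $s$, and so is $\Psi_\phi$. At the maximizer, the derivative of $\log\det M$ in $s(y)$ is $-2w(y)\Pi(y,y)=-2w(y)$. Hence $-2w$ is a subgradient of $\Psi_\phi$ at $s$. The slope over $[0,1]$ of the convex function $a\mapsto\Psi_\phi(s_0+as_1)$ is at most its subgradient $-2\ip w{s_1}$ at $a=\lambda\ge1$.\qed

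\section{Proof of Theorem~\ref{thm:master}}
\label{app:master}

Since $D_t\le2T$ and $\rho\ge4$, all levels are below $H$. A point of class $(l,u)$ has $s\le2$, so the requests are valid. By (R4), $\alpha\sum_{l,u}|\pi^{l,u}|\le1/8$, so $P_\mu$ is a distribution.

Let $\E_t$ condition on the past and on $f_t$, and let $\E_t'$ also condition on $\mu_t$. Write $\eta(x)=\eta_{l_t(x)}$. The threshold of $x$ is at most $\eps+2\Delta_t(x)$, so
\[
Y_t\coloneqq\sum_{l,u}(\eps+u|q^{l,u}|)\le(H^2+1)\eps+2\ip{Q_t}{\Delta_t}.
\]
We have $P_t\ge\alpha\pi^{l,u}$, and $g^{l,u}$ vanishes wherever $\pi^{l,u}$ does. Conditions (R1)--(R4) therefore give
\begin{gather}
\E'_t\hat f_t(x)\ge f_t(x)-A\eps,\qquad\ip{Q_t}{\E_t'\hat f_t-f_t}\le AH^2\eps,\qquad\eta(x)|\hat f_t(x)|\le\tfrac1{40},\label{eq:m1}\\
\sum_xQ_t(x)\eta(x)\E_t'\hat f_t(x)^2\le\tfrac1{40}Y_t,\qquad\ip{P_t}{\Delta_t}\le\tfrac18Y_t+c_t.\label{eq:m2}
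\end{gather}

\paragraph{The forecast.}
Line~4 is projected gradient ascent with step $1/(2\sqrt T)$ and gradients of norm at most $2$. Expanding $\|\mu^{i+1}-f\|_k^2$ and summing over $i$ gives $\sum_{i\le T}\ip{Q_t-P_{\mu^i}}{f-\mu^i}\le2\sqrt T$ for every $f\in\F$. Since $\eps\ge T^{-1/2}$,
\begin{equation}\label{eq:forecast}
\E_t\ip{Q_t-P_t}{f_t}\le2\eps+\E_t\ip{P_t-Q_t}{\Delta_t}.
\end{equation}

\paragraph{The total weight.}
Let $\mathcal W_t$ be the sum of all weights after round $t$. Let $Z_t\le\eta_0\mathcal W_{t-1}$ be the normalizing constant of $Q_t$. By Eq.~\eqref{eq:m1} and $|r_t-\Delta_t(x)/2+c_t|\le3$, we have $\eta(x)z_t(x)\le1$ and $z_t(x)^2\le3\hat f_t(x)^2+18$. Using $e^a\le1+a+a^2$ for $a\le1$, and then Eqs.~\eqref{eq:m1}--\eqref{eq:forecast},
\begin{align*}
\frac{\E_t\mathcal W_t-\mathcal W_{t-1}}{Z_t}
&\le\E_t\sum_xQ_t(x)\Big(\hat f_t(x)+4\eta(x)\hat f_t(x)^2-r_t+\tfrac12\Delta_t(x)-c_t\Big)+18\eta_0\\
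&\le\E_t\Big[\ip{Q_t-P_t}{f_t}+\tfrac1{10}Y_t+\tfrac12\ip{Q_t}{\Delta_t}-c_t\Big]+AH^2\eps+18\eta_0\\
&\le\E_t\Big[\tfrac14Y_t-\tfrac12\ip{Q_t}{\Delta_t}\Big]+2\eps+AH^2\eps+18\eta_0\ \le\ \kappa\coloneqq2AH^2\eps .
\end{align*}
Hence $\E\mathcal W_T\le NHe^{\eta_0\kappa T}$. Let $I(x,l)=\{t:l_t(x)=l\}$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:weights}
\eta_l\sum_{t\in I(x,l)}z_t(x)\le L+\eta_0\kappa T\quad\text{for all }(x,l).
\end{equation}

\paragraph{Concentration.}
Use $e^{-a-a^2}\le1-a$ for $|a|\le1/2$, together with Eq.~\eqref{eq:m1}. For $t\in I(x,l)$, this gives
\[
\E_t\exp\big(\eta_l(f_t(x)-A\eps-\hat f_t(x)-\eta_l\hat f_t(x)^2)\big)\le1.
\]
Membership in $I(x,l)$ is determined before round $t$, so the product of these factors is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ its logarithm at time $T$ is at most $L$ for all $(x,l)$. Adding Eq.~\eqref{eq:weights} yields
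\[
\sum_{t\in I(x,l)}\Big(f_t(x)-r_t+\tfrac12\Delta_t(x)-c_t-A\eps\Big)\le\frac{2L+\eta_0\kappa T}{\eta_l}=\frac{2^l\rho}8.
\]
Sum over $l\le\bar l\coloneqq l_T(x)$. The right side becomes at most $2^{\bar l}\rho/4$. If $\bar l\ge1$, this is less than $D_T(x)/2$. In all cases,
\begin{equation}\label{eq:almost}
R_T\le\rho/4+A\eps T+\sum_tc_t.
\end{equation}

\paragraph{The exploration cost.}
Fix $l,u,j$. Apply Lemma~\ref{lem:design}(d) with $s_0=D_{t-1}/(2^l\rho)$, $s_1=\Delta_t/(2^l\rho)$ and $\lambda=2^l\rho/u\ge1$. Summing over $t$, the designs used in the successive rounds satisfy
\[
\sum_t\ip{w^{l,u}_{j,t}}{\Delta_t}\le2^{l-1}\rho\,\Psi_{\phi_j}(0).
\]
By (R5), $\sum_tc_t\le\alpha H^2A\rho/2=\rho/16$. Also $A\eps T\le\rho/16$, so Eq.~\eqref{eq:almost} gives $R_T\le\rho$.\qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

In each part we specify a number $R\ge\sqrt{LT}$ and set $\eps=R/T$ and $\eta=L/R\le\eps$. We may assume $\eps\le1$, since $R_T\le2T$. It suffices to give an admissible rule with $A=O(\log T)$, because Theorem~\ref{thm:master} then yields $R_T=O(R\log^4T)$.

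\paragraph{The ridge rule.}
Use the single feature map $\phi=\psi/(2\eps)$ with a weight $\beta\ge1$. Let $w$ be its design at $s$, and answer with
\[
g(x,y,r)=\frac{\Pi(x,y)w(y)\omega(y)r}{\omega(x)},\qquad\pi(y)=w(y)\Big(\sum_xq(x)\Pi(x,y)^2+\zeta\beta\Big).
\]
On the support of $q$ we have $\omega\ge e^{-2}$. Lemma~\ref{lem:design}(a,b) gives $|\bar g-f|\le2e^2\eps$ there, and $\zeta|g|\le e^2\pi$. Thus (R1) and (R2) hold. Bounding $\pi$ below by each of its two terms in turn,
\begin{equation}\label{eq:ridgevar}
\zeta\sum_{x,y}q(x)\frac{g(x,y,f(y))^2}{\pi(y)}\le e^4\min\big\{\eta\ip w{f^2},\ |q|/\beta\big\}.
\end{equation}
On the support of $w$ we have $\Delta_\mu\le us\le u\log T$. Hence
\[
|\pi|\le1+\eta\beta|w|,\qquad\ip\pi{\Delta_\mu}\le u|q|\log T+\zeta\beta\ip w{\Delta_\mu}.
\]
By Lemma~\ref{lem:design}(c) and $\eta\ge1/T$, conditions (R4) and (R5) hold provided that $\eta\beta|w|=O(1)$ for every $s$.

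\paragraph{Proof of (b).}
Take $R=\sqrt{LT(1+\Gamma_T)}+L(1+\Xi_T)$ and the ridge rule with $\beta=1$. Then $T\eps^2>\Gamma_T$ and $T\eps>\Xi_T$. Every set $S'$ with $\lambda_{\min}(K_{S'})\ge\eps^2$ therefore satisfies
\[
|S'|\le\Xi_T,\qquad\sum_{y\in S'}f(y)^2\le\lambda_{\max}(K_{S'})\le\Gamma_T.
\]
Lemma~\ref{lem:invert} now gives $|w|\le8\Xi_T\le8T$ and $w(\{f^2>a\})\le8\Gamma_T/a$ for $a>0$. Integrating over $a\in(0,1)$, with a split at $1/T$, we get $\ip w{f^2}\le8+8\Gamma_T\log T$. Since $\eta(1+\Gamma_T)\le\eps$ and $\eta\Xi_T\le1$, the rule is admissible.

\paragraph{Proof of (a).}
Take $G=2\Gamma_T^*$ and $R=\sqrt{LTG}+LV^3G$. Then $\eta G\le\eps$ and $\eta V^3G\le1$. Also $\Lambda(\eps)\le G$, because $\Lambda$ is nonincreasing (Lemma~\ref{lem:compare}). Let $w^0$ solve the program in Eq.~\eqref{eq:program} for $\mu=0$. It covers all of $\X$, and $|w^0|\le VG$. We use $\phi=\psi/(2\eps)$ with $\beta=V^2$.

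We first bound the mass of any design $w$ of $\phi$. Let $E$ be spanned by the eigenvectors of $\Sigma(w^0)$ with eigenvalue above $\eps^2$. Since $w^0$ covers $\X$,
\[
\dim E\le2\tr\big(\Sigma(w^0)(\eps^2I+\Sigma(w^0))^{-1}\big)\le2|w^0|,\qquad\operatorname{dist}(\psi(x),E)^2\le2\eps^2.
\]
For $y$ in the support of $w$, the unit vector $v_y$ of Eq.~\eqref{eq:frame} is thus within squared distance $1/2$ of $M^{-1/2}E$. Taking the trace of Eq.~\eqref{eq:frame} on that subspace gives $|w|/2\le\dim E$. Hence $|w|\le4VG$ and $\eta\beta|w|\le4$, which gives (R5).

For requests with $u>V^{-2}$, use the ridge rule. Then Eq.~\eqref{eq:ridgevar} is at most $e^4u|q|$, so (R1)--(R4) hold.

For requests with $u\le V^{-2}$, let $w^1$ solve the program for $(\eps/u)\mu$. It covers $\{\Delta_\mu\le u\}$. Put $h=1+\Delta_\mu/u$ and $\tilde w=w^1+uw^0$. Since $uh\le3$,
\[
\|\Sigma(h\tilde w)\|\le4G,\qquad|h\tilde w|\le4VG.
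\]
Let $\tilde\Pi(x,y)=\psi(x)^\top(\eps^2I+\Sigma(\tilde w))^{-1}\psi(y)$. For $x$ in the support of $q$ and any $y$, we have $\tilde\Pi(x,x)\le1$ and $\tilde\Pi(y,y)\le1/u$. Thus $|\tilde\Pi(x,y)|\le u^{-1/2}$ and $\sum_y\tilde w(y)\tilde\Pi(x,y)^2\le1$. Answer with
\[
g(x,y,r)=\tilde\Pi(x,y)\tilde w(y)r,\qquad\pi(y)=\tilde w(y)\Big(\frac1{h(y)}\sum_xq(x)\tilde\Pi(x,y)^2+\frac\zeta{\sqrt u}\Big).
\]
For $f=\psi^\top\theta$, the bias is $\eps^2|\psi(x)^\top(\eps^2I+\Sigma(\tilde w))^{-1}\theta|\le\eps$. Also $\zeta|g|\le\pi$. The left side of (R3) is at most $\eta\ip{h\tilde w}{f^2}\le4\eps$. Finally, $\Delta_\mu\le uh$ and $\eps\le u\le V^{-2}$ give
\[
|\pi|\le1+4V\eps/\sqrt u\le5,\qquad\ip\pi{\Delta_\mu}\le u|q|+4V\eps\sqrt u\le u|q|+4\eps.
\]
This verifies (R1)--(R4).\qed

\section{Proof of Theorem~\ref{thm:iso}}
\label{app:iso}

Here $\lesssim$ hides factors of the form $C_d\log^{C_d}T$. Let $\cP_j$ be the partition of $[0,1]^d$ into $n_j=2^{jd}$ dyadic cubes, and let $a_j=\tau(2^j)$. Monotonicity of $\hat k$ gives
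\begin{equation}\label{eq:mass}
1-\tau(n^{1/d})^2\le\sigma_k^2n\qquad(n\ge1).
\end{equation}
We may assume $\fR_T\le T/2$. Then $\sigma_k^2>1/(2T)$, by Eqs.~\eqref{eq:rate} and~\eqref{eq:mass} with $n=T$. Set $\eps=\fR_T/T$ and $\eta=1/\fR_T\le\eps$.

\paragraph{Choice of scales.}
Let $j_0$ be the largest $j\ge0$ with $\sigma_k^2n_j\le1/2$, or $0$ if there is none. Then $2^{-d-1}\le\sigma_k^2n_{j_0}\le1$ and $n_{j_0}\le T$. Let $J$ be the first $j\ge j_0$ such that $Ta_j\le\sigma_k\sqrt{Tn_j}$ or $n_{j+1}>T$. Then $n_J\le T$.

Eq.~\eqref{eq:rate} gives $n_ja_j\le\fR_T$ for $j\le J$. Together with Eq.~\eqref{eq:mass}, this gives $n_{j_0}\le\sqrt2\,\fR_T$. If $J=j_0$, then $\sigma_k\sqrt{Tn_J}\le\sqrt T$. Otherwise $\sigma_k\sqrt{Tn_{J-1}}\le\fR_T$, by the minimality of $J$. Also $Ta_J\le\sigma_k\sqrt{Tn_J}+2^dn_Ja_J$. Therefore
\begin{equation}\label{eq:scales}
a_J\lesssim\eps,\qquad\eta\sigma_k^2n_J\lesssim\eps,\qquad\eta\Big(n_{j_0}+\sum_{j_0<j\le J}n_j(a_{j-1}+1/T)\Big)\lesssim1.
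\end{equation}
Each $f\in\F$ is within $a_J$ of a $2^J$-Lipschitz function (Lemma~\ref{lem:local}). Restricting play to the grid thus costs at most $2Ta_J+\sqrt d\lesssim\fR_T$. From now on all points lie on the grid, $j$ ranges over $j_0,\dots,J$, and $C_j(x)$ is the set of grid points in the cube of $\cP_j$ containing $x$.

\paragraph{The rule.}
Let $\phi_j$ have one block of $m$ coordinates for each cube of $\cP_j$. In the block of its own cube, $\phi_j(x)$ equals $T$ times the monomials of Lemma~\ref{lem:local}(a), and it vanishes elsewhere. The matrix $M$ is then block diagonal. Thus $\Pi_j(x,y)=0$ for $y\notin C_j(x)$, and $w_j(C_j(x))\le m$ by Eq.~\eqref{eq:frame}.

Apply Lemma~\ref{lem:design}(b) to the local polynomial of $f$, whose parameter has norm at most $\sqrt m/T$. Adding the approximation error, we get, for every grid point $x$,
\begin{equation}\label{eq:localrep}
\Big|\omega(x)f(x)-\sum_y\Pi_j(x,y)w_j(y)\omega(y)f(y)\Big|\le e_j\coloneqq3m(a_j+1/T).
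\end{equation}
Set $\beta_{j_0}=1$ and $\beta_j=2e_{j-1}$ for $j>j_0$. With $b_x=q(C_J(x))/\zeta$ and $z=\omega(y)r$, answer with
\begin{align*}
\omega(x)g(x,y,r)&=\Pi_J(x,y)w_J(y)\,z\,\one\{|z|\le b_x\}+4m\sum_{j:\,y\in C_j(x)}w_j(y)\,|z|\,\one\Big\{\frac{b_x}{4m}<|z|\le\beta_j\Big\},\\
\pi(y)&=\sum_jw_j(y)\big(q(C_j(y))+\zeta\beta_j\big).
\end{align*}

\paragraph{Conditions (R2), (R4) and (R5).}
Comparing terms gives $\zeta|g|\le4e^2m\pi$. By Eq.~\eqref{eq:scales}, $\eta\sum_j\beta_j|w_j|\le\eta m\sum_j\beta_jn_j\lesssim1$. With Lemma~\ref{lem:design}(c), this gives (R5). The part of $\pi$ involving $q$ has mass at most $mH|q|$. On its support, $\Delta_\mu\le u\log(Tm)$ by Lemma~\ref{lem:design}(a). This gives (R4).

\paragraph{Condition (R1).}
Fix $f$ and $x$, and put $G(y)=\omega(y)|f(y)|$. Define the discarded mass and the bonus by
\[
E_x=\sum_{y\in C_J(x)}w_J(y)G(y)\one\{G(y)>b_x\},\qquad
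B_x=4m\sum_j\sum_{y\in C_j(x)}w_j(y)G(y)\one\Big\{\frac{b_x}{4m}<G(y)\le\beta_j\Big\}.
\]
By Eq.~\eqref{eq:localrep},
\begin{equation}\label{eq:bonus}
\big|\omega(x)(\bar g(x)-f(x))-B_x\big|\le e_J+E_x.
\end{equation}

We claim that $E_x\le B_x+2me_J$. Let $G_j$ be the maximum of $G$ on $C_j(x)$. If $G_J\le2e_J$, then $E_x\le2me_J$. Otherwise, let $j$ be the first index with $G_j>2e_j$. The cells are nested and $G\le1$, so $G_j\le\beta_j$. If $G_j\le b_x$, then $E_x=0$. Suppose $G_j>b_x$. Eq.~\eqref{eq:localrep}, applied at a maximizer of $G$ in $C_j(x)$, gives
\[
\sum_{y\in C_j(x)}w_j(y)G(y)\ge G_j-e_j\ge G_j/2.
\]
Points with $G(y)\le b_x/(4m)$ contribute at most $b_x/4\le G_j/4$ to this sum. Hence $B_x\ge mG_j\ge E_x$, which proves the claim. It follows that $\bar g(x)\ge f(x)-e^2(1+2m)e_J$, and $e_J\lesssim\eps$.

For the second half of (R1), let $F_x$ be the maximum of $|f|$ on $C_{j_0}(x)$. From $G\one\{G>b\}\le G^2/b$ we get $E_x+B_x\lesssim F_x^2/b_x$. Lemma~\ref{lem:local}(b) and Eq.~\eqref{eq:scales} give
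\begin{equation}\label{eq:energy}
\sum_xq(x)\frac{F_x^2}{b_x}\le\zeta\,\frac{n_J}{n_{j_0}}\sum_{C\in\cP_{j_0}}\sup_Cf^2\lesssim\eta\sigma_k^2n_J\lesssim\eps.
\end{equation}
With Eq.~\eqref{eq:bonus}, this shows $\ip q{\bar g-f}\lesssim\eps$.

\paragraph{Condition (R3).}
Let $\bar w_x(y)=\sum_{j:\,y\in C_j(x)}w_j(y)$, so that $|\bar w_x|\le mH$. We have $|g(x,y,f(y))|\le5e^2mF_x\bar w_x(y)$ and $\pi(y)\ge\zeta b_x\bar w_x(y)$. Hence $\zeta\sum_yg(x,y,f(y))^2/\pi(y)\lesssim F_x^2/b_x$, and Eq.~\eqref{eq:energy} gives (R3).

The rule is admissible with $A\lesssim1$, and Theorem~\ref{thm:master} completes the proof.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}}
\label{app:lower}

Let $\sto(\sigma^2)$ be the minimax expected regret for a fixed $f\in\F$ observed with independent $\mathcal N(0,\sigma^2(x_t))$ noise. Put $\chi=1+2\sqrt{\log T}$.

\paragraph{Proof of (a).}
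Let $R=2R_T^*(\X)+3$ and $\eps=9(R+\sqrt T)/T$. Fix $\mu\in\F$ and a matrix $\Omega\succ0$ of unit trace. Put $\sigma^2(y)=\psi(y)^\top\Omega\psi(y)/\chi^2\in(0,1]$. Apply Lemma~\ref{lem:noise} to the coordinates of $\Omega^{1/2}\psi$. It gives a stochastic algorithm with regret at most $R$ for every $f\in\F$.

Let $n(y)$ be this algorithm's expected number of plays of $y$ when $f=\mu/4$. Then $\ip n{\Delta_\mu}\le4R\le\eps T$. Set $w=\eps^2n/\sigma^2$.

We claim that $w$ covers $\{\Delta_\mu\le\eps\}$. Let $M=I+\Sigma(n/\sigma^2)$. If the claim fails, some $x$ has $\Delta_\mu(x)\le\eps$ and $\psi(x)^\top M^{-1}\psi(x)>\eps^2$. Take $\theta$ proportional to $M^{-1}\psi(x)$ with $\theta^\top M\theta=1$. Then $h=\psi^\top\theta$ satisfies
\[
h\in\F,\qquad h(x)>\eps,\qquad\ip{n/\sigma^2}{h^2}\le1.
\]
Under $\mu/4$, the Cauchy--Schwarz inequality gives $\E\sum_t|h(x_t)|\le\sqrt T$. So the event $\{\sum_t|h(x_t)|\le4\sqrt T\}$ has probability at least $3/4$. The Kullback--Leibler (KL) divergence between the interactions under $\mu/4$ and $\mu/4+h/2$ is at most $1/8$. By Pinsker's inequality, the event has probability at least $1/2$ under $\mu/4+h/2$. On this event, the regret for that function is at least $\eps T/4-2\sqrt T>2R$. Regret for a fixed function is nonnegative, so its expectation exceeds $R$. This contradiction proves the claim.

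The design $w$ is therefore feasible in Eq.~\eqref{eq:program}, and
\[
\tr\big(\Omega\,\Sigma((1+\Delta_\mu/\eps)w)\big)=\chi^2\eps^2\ip n{1+\Delta_\mu/\eps}\le2\chi^2\eps^2T.
\]
For singular $\Omega$, apply this to $(\Omega+I/N)/2$, which loses a factor of $2$. The left side is bilinear in $(\Omega,w)$. The feasible designs form a convex set, and the positive semidefinite matrices of unit trace form a compact convex set. Sion's minimax theorem gives $\Lambda(\eps)\le4\chi^2\eps^2T$. Since $\Lambda$ is nonincreasing, $\Gamma_T^*\le4\chi^2\eps^2T$, which is (a).

\paragraph{Proof of (b).}
Let $S$ attain $\Gamma_T$. Choose $h\in\F$ with $\sum_{x\in S}h(x)^2=\lambda_{\max}(K_S)\ge\Gamma_T$, and order $S$ as $y_1,y_2,\dots$ by decreasing $|h|$. Some $n$ satisfies $nh(y_n)^2\ge\Gamma_T/\log(eN)$. If $n<8$, the term $\sqrt T$ already gives (b).

Otherwise, restrict the domain to $\{y_1,\dots,y_n\}$ and put $a=\sqrt{\Gamma_T/T}$. The functions $a\one\{\cdot=y_i\}$ lie in its unit ball, because $\lambda_{\min}(K_S)\ge a^2$. Apply Lemmas~\ref{lem:noise} and~\ref{lem:bumps} with $\sigma=|h(y_n)|/\chi$.

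\paragraph{Proof of (c).}
We use the following consequence of Eq.~\eqref{eq:fourier}. If $h(x)=\int e^{\mathrm i\xi^\top x}F(\xi)\,d\xi$ with $F$ even and $0\le F\le\hat k$, then $\|h\|_k^2\le\int F^2/\hat k\le h(0)$. Hence $h/\sqrt{h(0)}\in\F$.

First take $F=\hat k\,\one\{\|\xi\|\le d^{-1/2}\}$. Then $h(0)\ge d^{-d/2}\sigma_k^2$, and $h\ge h(0)\cos1$ on the cube. Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:reduction}
\sto(\sigma^2)\le2R_T^*(\X)+2\qquad\text{for }\sigma=d^{-d/4}\sigma_k/(2\chi).
\end{equation}

Next we construct bumps, for any $\sigma\le1$ and $n\ge1$. We may assume $\tau(n^{1/d})>0$. Let $r=n^{1/d}/2$ and $p=\lceil\log(8\sqrt T/\sigma)\rceil$. With $\operatorname{sinc}a=(\sin a)/a$, the function
\[
b(x)=\prod_{i=1}^d\operatorname{sinc}\big(rx_i/(p\sqrt d)\big)^p
\]
is the Fourier transform of an even probability density supported in $\{\|\xi\|\le r\}$. Let $F$ be the convolution of this density with $\hat k(\|\xi\|+r)$. Monotonicity gives $F\le\hat k$. The corresponding $h$ satisfies $|h|\le h(0)|b|$ and
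\[
h(0)\ge\int_{\|\xi\|>r}\hat k(2\|\xi\|)\,d\xi=2^{-d}\tau(2r)^2.
\]
The translates of $h/\sqrt{h(0)}$ thus lie in $\F$ and have height $a\ge2^{-d/2}\tau(n^{1/d})$. Outside a cube of side $2ep\sqrt d/r$ around its center, each is at most $ae^{-p}\le a\sigma/(8\sqrt T)$ in absolute value.

If $n\ge(32ep\sqrt d)^d$, the domain contains $n'\ge\max\{8,\,n/(8ep\sqrt d)^d\}$ disjoint such cubes. Lemma~\ref{lem:bumps} then gives, with $c_d>0$ depending only on $d$,
\begin{equation}\label{eq:stolower}
\sto(\sigma^2)\ge c_d\min\big\{T\tau(n^{1/d}),\ \sigma\sqrt{Tn'}+n'\tau(n^{1/d})\big\}.
\end{equation}

Now take $\sigma$ from Eq.~\eqref{eq:reduction}. Since $\fR_T\le2T$, we may assume that $T$ exceeds a constant depending on $d$.
\begin{itemize}
\item If $\sigma_k^2\ge1/(2T)$, then $p=O_d(\log T)$. Up to logarithms, Eq.~\eqref{eq:stolower} dominates each term in Eq.~\eqref{eq:rate} with $n\ge(32ep\sqrt d)^d$. Each other term is at most $\sqrt{Tn}+n=\tilde O(\sqrt T)$.
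\item If $\sigma_k^2<1/(2T)$, take $n=1/(2\sigma_k^2)>T$. Then $p=O_d(\log n)$, and $\tau(n^{1/d})^2\ge1/2$ by Eq.~\eqref{eq:mass}. Eq.~\eqref{eq:stolower} gives $\sto(\sigma^2)=\Omega_d(T/\log^dT)$.
\end{itemize}
In both cases, Eq.~\eqref{eq:reduction} yields (c).

\paragraph{The last statement.}
Choose $h\in\F$ with $h(x)-h(y)=\|k(x,\cdot)-k(y,\cdot)\|_k$. Let $f_t=\pm h$ with independent signs, whose common mean is either $\iota$ or $-\iota$, where $\iota=1/(4\sqrt T)$. The two laws of the signs are within total variation distance $1/2$. At every point, the gaps under the two means sum to at least $\iota(h(x)-h(y))$. The two regrets therefore sum to at least $\iota T(h(x)-h(y))/2$.\qed

\paragraph{Proof of Corollary~\ref{cor:rates}.}
For $\ell\le1$, the kernel distance between opposite corners of the cube is bounded below. Theorem~\ref{thm:iso} with $\delta=1/T$ and Theorem~\ref{thm:lower} thus give $R_T^*(\X)=\tilde\Theta(\fR_T)$. Both kernels have $\sigma_k^2=\Theta(\ell^d)$ and $\tau(1/\ell)=\Theta(1)$. Taking $n=\min\{T,\ell^{-d}\}$ shows $\fR_T=\Omega(\min\{T,\ell^{-d}\})$, so we may assume $\ell^{-d}\le T$.

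For the SE kernel, $T\tau(n^{1/d})\le1$ once $n\ge\ell^{-d}(C_d\log T)^{d/2}$. Smaller $n$ contribute $\tilde O(\sqrt T+\ell^{-d})$.

For the Mat\'ern kernel, $\tau(r)=\Theta(\min\{1,(\ell r)^{-\nu}\})$. Substitute $n=z\ell^{-d}$. Up to constants, $\fR_T$ is
\[
\sup_{1\le z\le T\ell^d}\min\{Tz^{-\nu/d},\sqrt{Tz}\}+\sup_{1\le z\le T\ell^d}\ell^{-d}z^{1-\nu/d}.
\]
The second supremum is of order $\ell^{-d}+\ell^{-\nu}T^{1-\nu/d}$. The first is at most $T^{(\nu+d)/(2\nu+d)}$, with equality if $z=T^{d/(2\nu+d)}$ is in range. If it is not, then $\ell^{-\nu}T^{1-\nu/d}$ exceeds that value.\qed

Eq.~\eqref{eq:stolower} with $\sigma=1$, combined with the stochastic upper bound $\tilde O(\sqrt{T\gamma_T})$, gives the SE and Mat\'ern entries in the first row of Tab.~\ref{tab:summary}.

\section{Helper lemmas}

\subsection{Helper lemmas for arbitrary kernels}

\begin{lemma}[Comparison with the MIG]\label{lem:compare}
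The function $\Lambda$ is nonincreasing, and Eq.~\eqref{eq:compare} holds.
\end{lemma}
\begin{proof}
Let $\eps'>\eps$. A feasible design for $(\eps/\eps')\mu$ at accuracy $\eps$ is feasible for $\mu$ at accuracy $\eps'$, with the same objective value. Hence $\Lambda$ is nonincreasing.

Let $\eps^2=4\gamma_T/T$. Run $T$ steps of maximum variance reduction on $\{\Delta_\mu\le\eps\}$, and let $n$ count the selected points. It is known that $\psi(x)^\top(I+\Sigma(n))^{-1}\psi(x)\le4\gamma_T/T$ on that set \cite{vakili,iwazaki}. So $w=\eps^2n$ is feasible, with objective at most $2\eps^2T=8\gamma_T$. This bounds $\Gamma_T^*$.

Let $a=\lambda_{\min}(K_S)\le1$ and $n=\min\{|S|,T\}$. Repeating $n$ points of $S$ each $\lfloor T/n\rfloor$ times gives
\[
\gamma_T\ge\tfrac n2\log\big(1+\tfrac{aT}{2n}\big)\ge\tfrac18\min\{|S|,aT\}.
\]
Since $\lambda_{\max}(K_S)\le|S|$, this bounds $\Gamma_T$. The bounds on $\Xi_T$ follow from $\min\{|S|,T\sqrt a\}^2\le T\min\{|S|,aT\}$ and $T\sqrt a\le\max\{1,aT^2\}$.
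\end{proof}

\begin{lemma}[Well-conditioned subsets of a design]\label{lem:invert}
Let $w$ be a design of $\psi/(2\eps)$. Every nonempty subset $S$ of its support contains a set $S'$ with $|S'|\ge w(S)/8$ and $\lambda_{\min}(K_{S'})\ge\eps^2$.
\end{lemma}
\begin{proof}
We use the restricted invertibility theorem of Bourgain and Tzafriri, with the constants of \cite{spielman}. It states that any $m$ unit vectors $v_i$ with $\|\sum_iv_iv_i^\top\|\le n$ include $\lfloor m/(4n)\rfloor$ vectors whose Gram matrix is $\succeq I/4$.

Apply it to $\lfloor nw(y)\rfloor$ copies of each vector $v_y$, $y\in S$, from Eq.~\eqref{eq:frame}. If $w(S)>8$ and $n$ is large, we obtain a set $S'$ of at least $w(S)/8$ distinct points. If $w(S)\le8$, take any single point. For all coefficients $c_y$, since $M\succeq I$ and $\omega\le1$,
\[
\Big\|\sum_{y\in S'}c_y\psi(y)\Big\|^2\ge4\eps^2\Big\|\sum_{y\in S'}\frac{c_y}{\omega(y)}v_y\Big\|^2\ge\eps^2\sum_{y\in S'}c_y^2.\qedhere
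\]
\end{proof}

\subsection{Helper lemma for isotropic kernels}

Under Assumption~\ref{as:iso}, the set $\F$ consists of the restrictions to the cube of the real functions
\begin{equation}\label{eq:fourier}
f(x)=\int e^{\mathrm i\xi^\top x}\varphi(\xi)\hat k(\|\xi\|)\,d\xi,\qquad\int|\varphi|^2\hat k\le1
\end{equation}
(see \cite[Chap.~10]{wendland}).

\begin{lemma}[Local structure]\label{lem:local}
There is a degree $p=O_d(\log T)$ such that the following hold for all $f\in\F$ and $j\ge0$, with $m=\binom{p+d}d$.
\begin{enumerate}
\item[(a)] The function $f$ is within $a_j$ of a $2^j$-Lipschitz function. On a cube of $\cP_j$ with lower corner $z$, it is within $a_j+1/T$ of a combination of the $m$ monomials in $2^j(x-z)$ of degree at most $p$, with coefficients in $[-1,1]$.
\item[(b)] $\sum_{C\in\cP_j}\sup_Cf^2\le C_d(1+\sigma_k^2n_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Cauchy--Schwarz inequality, frequencies above $2^j$ contribute at most $a_j$, and $\int|\varphi|\hat k\le1$. The remaining part is therefore $2^j$-Lipschitz. In that part, expand $e^{\mathrm i\xi^\top(x-z)}$ to degree $p$. Each coefficient has modulus at most $1$, and the remainder is at most $d^{(p+1)/2}/(p+1)!\le1/T$.

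(b) Let $\mathcal N_j(h)^2=\sum_{C\in\cP_j}\sup_Ch^2$. This defines a seminorm that is nondecreasing in $j$. Suppose that $h$ has frequencies only in $\{r<\|\xi\|\le2^i\}$, and let $b_h^2$ be the integral of $|\varphi|^2\hat k$ over that set. The Sobolev inequality on each cube and Plancherel's theorem give
\[
\mathcal N_i(h)^2\le C_dn_i\sum_{|\kappa|\le d}4^{-i|\kappa|}\|\partial^\kappa h\|^2_{L^2(\R^d)}\le C_d'\,n_i\hat k(r)\,b_h^2.
\]
Split $f$ by frequency.
\begin{itemize}
\item The part with $\|\xi\|\le1$ is bounded by $\sigma_k$, so it contributes at most $\sigma_k\sqrt{n_j}$ to $\mathcal N_j(f)$.
\item The part with $1<\|\xi\|\le2^j$ contributes $O_d(\sigma_k\sqrt{n_j})$, because $\hat k(1)=O_d(\sigma_k^2)$.
\item For $i>j$, the part $h_i$ with $2^{i-1}<\|\xi\|\le2^i$ contributes $O_d\big(b_{h_i}(n_i\hat k(2^{i-1}))^{1/2}\big)$.
\end{itemize}
By monotonicity, $n_i\hat k(2^{i-1})$ is at most a constant times the spectral mass of $\{2^{i-2}<\|\xi\|\le2^{i-1}\}$. These masses sum to at most $1$, and so do the $b_{h_i}^2$. By the Cauchy--Schwarz inequality, the parts $h_i$ contribute $O_d(1)$ in total.
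\end{proof}

\subsection{Helper lemmas for lower bounds}

\begin{lemma}[Parameter noise, extending \cite{iwazaki}]\label{lem:noise}
Let $h_1,\dots,h_n$ satisfy $\sum_i\|h_i\|_k^2\le1$, and suppose that $\sigma^2(x)\le\sum_ih_i(x)^2/\chi^2$ on $\X$. Then $\sto(\sigma^2)\le2R_T^*(\X)+2$.
\end{lemma}
\begin{proof}
The learner can add noise, so assume equality. Let $Z_t=\sum_i\xi_{t,i}h_i$ with independent standard Gaussians $\xi_{t,i}$. Gaussian concentration gives $\Pr(\|Z_t\|_k>\chi)\le T^{-2}$. The functions
\[
f_t=\tfrac12\big(f+\chi^{-1}Z_t\one\{\|Z_t\|_k\le\chi\}\big)
\]
are i.i.d., lie in $\F$ and have mean $f/2$. Run an adversarial algorithm on the stochastic observations divided by two. With probability at least $1-1/T$, this run coincides with its run on $(f_t)$. Its stochastic regret is therefore at most twice its adversarial pseudo-regret, plus $2$.
\end{proof}

\begin{lemma}[Hidden bumps at any noise level]\label{lem:bumps}
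Let $C_1,\dots,C_n\subseteq\X$ be disjoint, with $n\ge8$, and let $\sigma>0$. Suppose that $h_i\in\F$ satisfies $\max h_i=\sup|h_i|=a$, and $|h_i|\le a\min\{1/2,\sigma/(8\sqrt T)\}$ outside $C_i$. Then
\[
\sto(\sigma^2)\ge c\min\{Ta,\ \sigma\sqrt{Tn}+na\}
\]
for an absolute constant $c>0$.
\end{lemma}
\begin{proof}
Fix an algorithm. Scale the bumps to height $a'=\min\{a,\sigma\sqrt{n/T}/8\}$. Under $f=0$, some $C_i$ is played at most $T/n$ times in expectation. It is thus played at most $T/2$ times with probability at least $3/4$. The KL divergence to the scaled bump on $C_i$ is at most $1/64$. By Pinsker's inequality, the same event has probability at least $1/2$ under that bump. The regret is at least $a'T/8$.

Next, let $T'=\min\{T,\lfloor n/4\rfloor\}$. Under $f=0$, some $C_i$ is avoided during the first $T'$ rounds with probability at least $3/4$. Under the mean function $h_i\one\{\cdot\notin C_i\}$, the KL divergence is at most $1/128$, so this probability is at least $1/2$. It is the same under $h_i$, since the two interactions agree until $C_i$ is first played. The regret under $h_i$ is at least $aT'/4$. The larger of the two bounds proves the lemma.
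\end{proof}

\end{document}
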